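# Rigidity and Incomparability of Pairs of Random States

Claude

*Autonomous unpublished manuscript*

**Abstract.** At large dimension, the relative entropy of two random mixed states depends only on the ratio $c=d_A/d_B$. We ask how much of it survives a quantum channel tailored to the two states. Our results hold with probability tending to one as the dimensions grow at fixed $0<c\le1$. For $c<1$, the relative entropy lost in any channel equals the channel's entanglement infidelity after optimal recovery, up to factors depending only on $c$. A weaker lower bound holds at $c=1$. In both cases, giving up a single qubit costs a constant. We then show that no channel converts the pair, with small error, into an independent pair with the same $c$, although their limiting relative entropies agree. Finally, for a large fixed number $m$ of states, we find the threshold for exact conversion into $m$ independent states of the same dimension: the target ratio is $c'=(4+o(1))\,c/m$.

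***Introduction.*** Random states model chaotic eigenstates and black hole microstates, and their distinguishability can be computed in closed form. Let $\rho$ and $\sigma$ be the reductions to $A$ of two independent Haar random vectors in $\mathcal H_A\otimes\mathcal H_B$. Kudler-Flam [1] found that, as $d_A/d_B\to c\le1$, the relative entropy $D(\rho\|\sigma)=\mathrm{Tr}\,\rho(\log\rho-\log\sigma)$ tends to

$$\mathcal D(c)=1+\frac c2+\Big(\frac1c-1\Big)\log(1-c).\tag{1}$$

The value $\mathcal D(1)=3/2$ appears in Ref. [2]. The Rényi relative entropies, fidelity and trace distance also become functions of $c$ alone [3].

In Ref. [1], the growth of (1) with $c$ is explained by monotonicity under the partial trace. An observer who knows the two states has many other channels available. Can a better channel pack the same relative entropy into fewer qubits? Can it turn the pair into any other typical pair that monotonicity allows?

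There are reasons to expect so. Classically, a pair of distributions is characterized by the law of its likelihood ratio [4], and a rounded likelihood ratio is nearly sufficient. For many copies of a quantum pair, the ratio of relative entropies is the conversion rate, with the second state converted exactly and the first with vanishing error [5]. The earlier obstructions that we know of concern zero error. A generic pair cannot be compressed exactly [6, 7], and the standard Rényi relative entropies do not decide exact interconvertibility [8]. These facts allow errors that vanish as the dimension grows. The recovery theorem of Ref. [9] is independent of dimension, but it recovers only the two given states.

We show that both answers are negative, by margins that do not shrink with the dimension.

⋆ At fixed $c\le1$, a channel that nearly preserves the relative entropy of one random pair is nearly reversible on all of $\mathcal H_A$, in the sense of entanglement fidelity. For $c<1$, our bound is tight up to constants for every channel.

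⋆ At fixed $c\le1$, independent random pairs are incomparable in the quantum Blackwell order, even if a small constant error is allowed. There are exponentially many (in $d_A^2$) mutually inconvertible pairs whose relative entropies approach (1).

⋆ For a large number $m$ of microstates, the pairwise relative entropy that can be handed on exactly to an independent family of the same dimension is $(4+o(1))\,c/m$.

***Random Mixed States.*** Write $d=d_A$ and $\mathrm{tr}=\mathrm{Tr}/d$. Unless stated otherwise, $d\le d_B$, $d\to\infty$ and $d/d_B\to c\in(0,1]$. "With high probability" means with probability tending to one. Constants may depend on $c$. The operator norm is $\|\cdot\|$, and $\|\cdot\|_1$ and $\|\cdot\|_2$ are unnormalized Schatten norms.

We use the following standard facts about $x=d\rho$ and $y=d\sigma$ [10, 11].

- They are almost surely invertible, and their eigenbases are Haar distributed independently of their spectra.
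- They are asymptotically free. Their spectral laws converge to the Marchenko–Pastur law $\mu_c$, which has mean $1$, variance $c$ and no atoms.
- Their extreme eigenvalues converge to $(1\pm\sqrt c)^2$. In particular $\|x\|,\|y\|\le5$ with high probability.

In these terms $\mathcal D(c)=\int(\xi-1)\log\xi\,d\mu_c(\xi)$. For $c>1$, the law $\mu_c$ has an atom at zero and $\mathcal D(c)=\infty$.

The *distance* between pairs $(\rho,\sigma)$ and $(\alpha,\beta)$ is $\|\rho-\alpha\|_1+\|\sigma-\beta\|_1$. We first need a stable form of (1).

**Lemma 1.** *For any $c>0$ and $R<\mathcal D(c)$, there is $\epsilon>0$ such that, with high probability, every pair within distance $\epsilon$ of $(\rho,\sigma)$ has relative entropy at least $R$. If $d\le d_B$, then $D(\rho\|\sigma)\to\mathcal D(c)$ in probability.*

The central object is the Connes cocycle $u_t=\sigma^{it}\rho^{-it}$. Let $\Omega$ be the projector onto the maximally entangled vector $|\Omega\rangle=d^{-1/2}\sum_i|ii\rangle$. Let $\langle\cdot\rangle$ denote the uniform average over $t\in[-T,T]$.

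**Lemma 2.** *There is $T=T(c)$ such that, with high probability,*

$$\big\|\langle u_t\otimes\bar u_t\rangle-\Omega\big\|\le\frac12,\qquad\big\|\langle u_t\otimes\bar u'_t\rangle\big\|\le\frac1{10}.\tag{2}$$

*Here $u'_t$ is the cocycle of an independent copy of the pair.*

Thus the cocycle is a quantum expander over a bounded range of modular time. Similar statements for independent Haar unitaries are due to Hastings and Pisier [12, 13]. Here all the $u_t$ are built from one random change of basis. Both lemmas are proved in the supplemental material, and $T$ is fixed from now on.

***Rigidity.*** For a channel $\Phi$ on $\mathcal H_A$ with any finite output dimension, define

$$\ell(\Phi)=D(\rho\|\sigma)-D(\Phi\rho\|\Phi\sigma),\qquad\delta(\Phi)=1-\max_{\mathcal R}\,\langle\Omega|(\mathcal R\Phi\otimes\mathrm{id})(\Omega)|\Omega\rangle .$$

The maximum is over recovery channels. The infidelity $\delta$ makes no reference to $\rho$ or $\sigma$.

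Let $W$ be a Stinespring isometry of $\Phi$, with environment $E$. Restrict the output to the support of $\Phi(1)$. Then $\tilde\rho=\Phi\rho$ and $\tilde\sigma=\Phi\sigma$ are invertible, and we call their cocycle $\tilde u_t$. Petz showed that a lossless channel intertwines the cocycles [6]. The interpolation method of Refs. [9, 14] makes this quantitative.

**Lemma 3.** *With $C_T=\sinh^2(\pi T)/(\pi T)$,*

$$\big\langle\|(Wu_t-\tilde u_tW)\rho^{1/2}\|_2^2\big\rangle\le C_T\,\ell(\Phi).\tag{3}$$

*Proof.* On the strip $0\le\mathrm{Re}\,z\le\frac12$, put $G(z)=\tilde\rho^{\,z}\tilde\sigma^{-z}W\sigma^z\rho^{1/2-z}$. The matrix $G(it)=\tilde u_t^\dagger Wu_t\rho^{1/2}$ has unit $2$-norm. On the other edge,

$$\|G(\tfrac12+it)\|_2^2=\mathrm{Tr}\big[\tilde\rho\,\tilde\sigma^{-1/2-it}\,\Phi(\sigma)\,\tilde\sigma^{-1/2+it}\big]=1 .$$

Hence $h(z)=1-\mathrm{Re}\,\mathrm{Tr}\,G(0)^\dagger G(z)$ is bounded, harmonic and nonnegative on both edges. Direct differentiation gives $h(\theta)=\theta\ell+O(\theta^2)$ for real $\theta$. The Poisson formula for the strip gives

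$$h(\theta)\ge\int\frac{\sin2\pi\theta}{\cosh2\pi t-\cos2\pi\theta}\,h(it)\,dt .$$

Divide by $\theta$ and let $\theta\downarrow0$. By Fatou's lemma, $\ell\ge\pi\int h(it)\sinh^{-2}(\pi t)\,dt$. Since $h(it)=\frac12\|G(it)-G(0)\|_2^2$, restricting to $|t|\le T$ proves (3). ∎

**Theorem 1.** *For $0<c<1$, there is $K=K(c)$ such that, with high probability, all channels $\Phi$ simultaneously satisfy*

$$K^{-1}\delta(\Phi)\le D(\rho\|\sigma)-D(\Phi\rho\|\Phi\sigma)\le K\,\delta(\Phi).\tag{4}$$

*For $c=1$, with high probability all channels satisfy $\delta(\Phi)\le K\ell(\Phi)^{1/3}+o(1)$, where the $o(1)$ does not depend on $\Phi$.*

*Proof.* Put $e_t^2=\|Wu_t-\tilde u_tW\|_2^2/d$. For any $\theta>0$ we have $1\le x/\theta+\mathbf 1[x<\theta]$, so (3) gives

$$\langle e_t^2\rangle\le C_T\,\ell/\theta+4\,\mathrm{tr}\,\mathbf 1[x<\theta].\tag{5}$$

We claim that $\delta\le2\langle e_t^2\rangle$. Let $Q$ be the reference half of $|\Omega\rangle$, and let $Y^2$, with $Y\ge0$, be the reduced state of $W|\Omega\rangle$ on $EQ$. The vectors $\tilde u_tW|\Omega\rangle$ and $Wu_t|\Omega\rangle$ are at distance $e_t$. Their reduced states on $EQ$ are $Y^2$ and $u_t^{\mathsf T}Y^2\bar u_t$, with the unitaries acting on $Q$. The Araki–Yamagami inequality $\big\||A|-|B|\big\|_2\le\sqrt2\,\|A-B\|_2$ [15] yields

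$$\|u_t^{\mathsf T}Y\bar u_t-Y\|_2^2\le2e_t^2 .$$

Write $Y=Y_0+Y_\perp$ with $Y_0=(\mathrm{Tr}_QY)\otimes1/d$. By the first bound in (2), averaged conjugation has norm at most $\frac12$ on operators with zero partial trace over $Q$. Therefore

$$2\langle e_t^2\rangle\ge2\|Y_\perp\|_2^2-2\big\langle\mathrm{Tr}\,Y_\perp u_t^{\mathsf T}Y_\perp\bar u_t\big\rangle\ge\|Y_\perp\|_2^2 .$$

The state $Y_0^2/\|Y_0\|_2^2$ has the form $\omega_E\otimes1/d$. Its squared fidelity with $Y^2$ is at least $(\mathrm{Tr}\,YY_0)^2/\|Y_0\|_2^2=1-\|Y_\perp\|_2^2$. By Uhlmann's theorem, an isometry on the output gives $W|\Omega\rangle$ this squared overlap with the product of $|\Omega\rangle$ and a purification of $\omega_E$. Discarding the purifying system defines a recovery channel, which proves the claim.

For $c<1$, take $\theta=(1-\sqrt c)^2/2$. The last term of (5) then vanishes with high probability, and the lower bound in (4) follows. For $c=1$, the density of $\mu_1$ is at most $1/(\pi\sqrt\xi)$. Thus $\mathrm{tr}\,\mathbf 1[x<\theta]\le\sqrt\theta+o(1)$ uniformly in $\theta$, and we let $\theta\downarrow\ell^{2/3}$.

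For the upper bound, let $\mathcal R$ be optimal. Choose Kraus operators $M_j$ of $\mathcal R\Phi$ so that only $M_0$ has nonzero trace. Then $|\mathrm{tr}\,M_0|^2=1-\delta$. In the polar decomposition $M_0=VS$, we have $0\le S\le1$ and $\mathrm{tr}(1-S)\le\delta$. Put $\Psi=V^\dagger\mathcal R\Phi(\cdot)V$. For $\omega=\rho$ or $\omega=\sigma$,

$$\|\Psi\omega-\omega\|_1\le\|S\omega S-\omega\|_1+\mathrm{Tr}\,\omega(1-S^2)\le20\,\delta .$$

For $c<1$, the tangent plane (S1) of the relative entropy at $(\rho,\sigma)$ has coefficients of bounded operator norm. So $D(\Phi\rho\|\Phi\sigma)\ge D(\Psi\rho\|\Psi\sigma)\ge D(\rho\|\sigma)-K\delta$. ∎

Suppose that $\Phi$ outputs a quantum system of dimension $r$ together with any amount of classical data. Then $\mathcal R\Phi$ has Kraus operators of rank at most $r$. These obey $|\mathrm{Tr}\,M_j|^2\le r\,\mathrm{Tr}\,M_j^\dagger M_j$, so $\delta\ge1-r/d$. For every fixed $c\le1$, discarding or measuring a single qubit therefore costs a constant amount of relative entropy, however that qubit is chosen.

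***Incomparability.*** For pairs $P$ and $P'$, let $\mathrm{err}(P\to P')$ be the least distance from $\Phi P$ to $P'$ over all channels. From now on $P=(\rho,\sigma)$ is the random pair. The following is our main result.

**Theorem 2.** *For $0<c\le1$, there is $\kappa=\kappa(c)>0$ with the following properties.*

*(a) Let $d$ be large, and fix any target pair of any finite dimension. The probability that some channel with $\ell(\Phi)\le\kappa$ maps $P$ to within distance $\kappa$ of the target is at most $e^{-\kappa d^2}$.*

*(b) Let $P'$ be an independent random pair whose dimensions grow with ratio $c'>0$, where $\mathcal D(c')>\mathcal D(c)-\kappa$. Then there is $\epsilon=\epsilon(c,c')>0$ such that $\mathrm{err}(P\to P')\ge\epsilon$ with high probability.*

Part (b) includes $c'=c$, and also a range of $c'<c$ in which the target has strictly smaller relative entropy.

*Proof.* We begin with an independent copy $P'=(\rho',\sigma')$ of $P$, and show that $\mathrm{err}(P\to P')\ge\epsilon_0$ with high probability for some $\epsilon_0>0$.

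Suppose that $\Phi P=(\tilde\rho,\tilde\sigma)$ is at distance less than $\epsilon_0$ from $P'$. After adding arbitrarily weak depolarizing noise, both outputs are invertible. Lemma 1, applied to $P$ and to $P'$, makes $\ell(\Phi)$ as small as we wish if $\epsilon_0$ is small. By (3), we may arrange that

$$\big\langle\|(Wu_t-\tilde u_tW)\rho^{1/2}\|_2\big\rangle\le\tfrac14 .\tag{6}$$

Next we replace $\tilde u_t$ by $u'_t$. For $a,b>0$ and $|t|\le T$,

$$|a^{2it}-b^{2it}|\le4(T+1)\,|a-b|/a ,$$

as one sees by treating $b\ge a/2$ and $b<a/2$ separately. Apply this to the eigenvalues of $\sqrt{x'}$ and $\sqrt{\tilde x}$, where $x'=d\rho'$ and $\tilde x=d\tilde\rho$, and weight by the squared overlaps of the eigenvectors. The Powers–Størmer inequality gives $\mathrm{tr}(\sqrt{x'}-\sqrt{\tilde x})^2\le\epsilon_0$. Hence

$$\mathrm{tr}\,|x'^{\,it}-\tilde x^{\,it}|^2\le4\,\mathrm{tr}\,\mathbf 1[x'<\theta]+16(T+1)^2\epsilon_0/\theta ,$$

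and the same holds for the second state. Choosing first $\theta$ and then $\epsilon_0$ small, we obtain for all $|t|\le T$

$$\|(\tilde u_t-u'_t)W\rho^{1/2}\|_2^2=\mathrm{Tr}\,\tilde\rho\,|\tilde u_t-u'_t|^2\le4\epsilon_0+5\,\mathrm{tr}\,|\tilde u_t-u'_t|^2\le\tfrac1{16}.\tag{7}$$

Since $\|W\rho^{1/2}\|_2=1$, equations (6) and (7) imply $\|\langle u_t'^\dagger Wu_t\rangle\rho^{1/2}\|_2\ge\frac12$.

On the other hand, the second bound in (2) says that $M\mapsto\langle u_t'^\dagger Mu_t\rangle$ has norm at most $\frac1{10}$ in $\|\cdot\|_2$. Applying it to each Kraus operator in $W$ gives

$$\|\langle u_t'^\dagger Wu_t\rangle\rho^{1/2}\|_2\le\tfrac1{10}\sqrt d\,\sqrt{5/d}<\tfrac12 .$$

This contradiction proves the claim.

For (a), let $\Delta$ be the larger of the two conversion errors between two pairs. It obeys the triangle inequality. Let $f(P)$ be the value of $\Delta$ between $P$ and the fixed target. By independence,

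$$\Pr[f(P)<\epsilon_0/2]^2\le\Pr[\Delta(P,P')<\epsilon_0]\to0 .$$

So the median of $f$ is at least $\epsilon_0/2$ for large $d$, uniformly in the target. The function $f$ is $2$-Lipschitz in each of the two Haar vectors, which live in dimension $d\,d_B\ge d^2$. Lévy's lemma [16] gives $\Pr[f\le\epsilon_0/4]\le e^{-\kappa d^2}$ for small $\kappa$.

Now suppose that a channel as in (a) exists. The recovery theorem [9] provides a channel $\mathcal R$ with $\mathcal R\Phi\sigma=\sigma$ such that $\mathcal R\Phi\rho$ has squared fidelity at least $e^{-\ell(\Phi)}$ with $\rho$. Thus $\|\mathcal R\Phi\rho-\rho\|_1\le2\sqrt\kappa$, and $f(P)\le\kappa+2\sqrt\kappa$. For small $\kappa$ this is at most $\epsilon_0/4$, which proves (a).

For (b), choose $R$ with $\mathcal D(c)-\kappa<R<\mathcal D(c')$, and take $\epsilon\le\kappa$ from Lemma 1 for $P'$. With high probability $D(\rho\|\sigma)\le R+\kappa$, and every channel with error below $\epsilon$ then has $\ell\le\kappa$. Condition on $P'$ and apply (a). ∎

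We note two consequences. First, draw $\lfloor e^{\kappa d^2/3}\rfloor$ independent pairs. By a union bound, with high probability the event in (a) occurs between no two of them, and at least half of them are typical in the sense of Lemma 1. That half consists of pairs that are mutually inconvertible within error $\epsilon$. A description of a pair that decides approximate convertibility must therefore contain at least of order $d^2$ bits.

Second, take $c=1$ and a value $c'<1$ allowed by (b). Delete a fraction $w$ of the columns of the two Gaussian matrices that generate $P$. This moves $P$ by at most $4w+o(1)$ and produces a random pair with ratio $1/(1-w)>1$. For small $w$, this pair has *infinite* relative entropy. Yet it cannot be converted, with small error, into an independent pair of ratio $c'$, whose relative entropy is below $3/2$.

***Many Microstates.*** With more than two states, we can locate the obstruction sharply.

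**Theorem 3.** *Fix $0<c\le1$ and $\lambda>0$ with $\lambda\ne4$, and fix $m\ge m_0(c,\lambda)$. Let $\rho_1,\dots,\rho_m$ have ratio $c$ and let $\rho'_1,\dots,\rho'_m$ have ratio $c'=\lambda c/m$. All $2m$ states are independent and of dimension $d$. As $d\to\infty$, the probability that some channel satisfies $\Phi\rho_i=\rho'_i$ for all $i$ tends to $1$ if $\lambda<4$ and to $0$ if $\lambda>4$.*

The proof is in the supplemental material. The number $4$ is the square of the spectral edge of an asymptotically semicircular operator that couples the two families. Since $\mathcal D(c')=c'+O(c'^2)$, the target's pairwise relative entropy at threshold is $(4+o(1))\,c/m$. Monotonicity of the pairwise relative entropies would permit any $c'<c$.

***Black Hole Microstates.*** In Ref. [1], the replica moments of fixed-area microstates are matched to those of random states, with $\log c=(A_1-A_2)/4G_N$ for extremal areas $A_1\le A_2$. Our theorems are statements about this random matrix model. They apply when the areas differ by $O(G_N)$, which is the window in which the relative entropy is of order one.

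Within the model, that relative entropy is at most $3/2$, but retaining it to arbitrary accuracy requires essentially the whole $e^{A_1/4G_N}$-dimensional space. Theorem 1 also has the form of a reconstruction theorem. The usual argument derives a recovery map from the near equality of relative entropies for all pairs of code states [17]. For recovery in entanglement fidelity, one random pair is enough, even when the channel depends on that pair.

***Discussion.*** Several questions remain.

(i) For pairs, we have not determined exactly which $c'$ are reachable. At $c=1$, every $c'<0.177$ is. Indeed, the Helstrom measurement has outcome probabilities $p,q\to(1\pm\tau)/2$ on $\rho$ and $\sigma$, with $\tau=\frac14+\frac1\pi$ [2]. On its two outcomes, prepare
$$\frac{(1-q)\rho'-(1-p)\sigma'}{p-q}\qquad\text{and}\qquad\frac{p\sigma'-q\rho'}{p-q}.$$
The extreme eigenvalues of $\sigma'^{-1}\rho'$ tend to $\big(\frac{1+s}{1-s}\big)^{\pm1}$, with $s=\sqrt{2c'-c'^2}$ [10]. So both operators are states when $s<\tau$, and the conversion is exact.

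(ii) The constants in Theorems 1 and 2 are independent of the dimension but numerically very poor, because $C_T$ grows exponentially in $T$. Their true size is open, as is the regime in which $c$ tends to zero with $d$.

(iii) The proof of Lemma 2 uses only an atomless limiting spectrum and Haar relative eigenvectors. We do not know whether (2) holds for eigenstates of chaotic local Hamiltonians.

# Supplemental Material

## I. Stability of the relative entropy

We prove Lemma 1. Relative entropy is jointly convex and homogeneous of degree one, so it lies above its tangent plane at any positive definite $(A,B)$. For all states $\alpha$ and $\beta$,

$$D(\alpha\|\beta)\ge\mathrm{Tr}\,\alpha(\log A-\log B)+1-\mathrm{Tr}\,\beta Z,\qquad Z=\int_0^\infty(B+s)^{-1}A(B+s)^{-1}ds.\tag{S1}$$

Here $0\le Z\le\|A\|\,\|B^{-1}\|$ and $\mathrm{Tr}\,BZ=\mathrm{Tr}\,A$. If $A$ and $B$ are states, equality holds at $(\alpha,\beta)=(A,B)$.

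Take $A=\rho+\theta/d$ and $B=\sigma+\theta/d$ with $0<\theta<1$. With high probability, $\log A-\log B$ and $Z$ both have norm at most $C/\theta$. Also $\mathrm{Tr}\,\sigma Z\le1+\theta$. Any pair within distance $\epsilon$ of $(\rho,\sigma)$ therefore satisfies

$$D(\alpha\|\beta)\ge\mathrm{tr}\,x\big[\log(x+\theta)-\log(y+\theta)\big]-\theta-C\epsilon/\theta .$$

By asymptotic freeness, the first term tends to $\int(\xi-1)\log(\xi+\theta)\,d\mu_c$. As $\theta\downarrow0$, this integral tends to $\mathcal D(c)$, also when $c>1$. Choosing $\theta$ and then $\epsilon$ proves the first assertion.

Now let $d\le d_B$. Since $\mathbb E\rho=1/d$, we have $\mathbb ED=\mathbb E\,\mathrm{tr}\,x\log x-\mathbb E\,\mathrm{tr}\log y$. The first term tends to $c/2$ [18]. The determinant of a complex Wishart matrix is a product of independent Gamma variables. With $\psi$ the digamma function, this gives

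$$\mathbb E\,\mathrm{tr}\log y=\log d-\psi(d\,d_B)+\frac1d\sum_{j=0}^{d-1}\psi(d_B-j)\longrightarrow\int_0^1\log(1-cs)\,ds .$$

Hence $\mathbb ED\to\mathcal D(c)$. We also know that $D\ge0$, and that $D\ge\mathcal D(c)-o(1)$ with high probability. Convergence in probability follows.

## II. Expansion of the cocycle

We prove Lemma 2. Let $a_t$ and $b_t$ be the diagonal forms of $y^{it}$ and $x^{-it}$. The norms in (2) do not change if $u_t$ is replaced by $a_tUb_t$, where $U$ is the Haar unitary relating the two eigenbases.

Set $\eta=10^{-4}$. For every real $s$,

$$\big\langle|\mathrm{tr}\,a_{t-s}|^2\big\rangle\le\frac1{d^2}\sum_{j,k}\min\Big\{1,\frac1{T|\log(y_j/y_k)|}\Big\}.$$

The right side converges to an integral against $\mu_c\otimes\mu_c$. That integral vanishes as $T\to\infty$, because $\mu_c$ has no atoms. We fix $T$ so that, with high probability,

$$\sup_s\big\langle|\mathrm{tr}\,a_{t-s}|^2\big\rangle\le\eta^2,\qquad\sup_s\big\langle|\mathrm{tr}\,b_{t-s}|^2\big\rangle\le\eta^2.\tag{S2}$$

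We condition on such spectra.

**A Gaussian estimate.** Let $H$ be a $d\times d$ matrix of independent complex Gaussians of variance $1/d$. Let $v_t$ be a fixed continuous family of $d\times d$ contractions, and put $X=\langle a_tHb_t\otimes v_t\rangle$. We claim that, for large $d$,

$$\mathbb E\|X\|\le3\sqrt\eta .\tag{S3}$$

The proof compares moments with those of a smaller Wishart matrix, in the manner of Ref. [19]. Expand $\mathrm{Tr}(XX^\dagger)^p$ as an average over times $t_1,s_1,\dots,t_p,s_p$. The trace of the $v$'s has modulus at most $d$. The other factor is $\mathrm{Tr}\prod_kA_kHB_kH^\dagger$, where $A_k=a_{t_k-s_{k-1}}$, $B_k=b_{t_k-s_k}$ and $s_0=s_p$. Let $\gamma$ be the cyclic permutation. By Wick's theorem, the expectation of this factor is

$$d^{-p}\sum_{\pi\in S_p}\ \prod_{C\in\gamma\circ\pi}\mathrm{Tr}\prod_{k\in C}A_k\ \prod_{C\in\pi}\mathrm{Tr}\prod_{k\in C}B_k ,$$

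where $C$ runs over cycles.

In the time average, separate the two products by the Cauchy–Schwarz inequality. Different cycles of one permutation involve disjoint sets of the $t_k$. Averaging over one $t_k$ in each cycle and using (S2), we find that each cycle contributes at most $\eta d$. Let $\#$ count cycles, and let $\Gamma$ be a matrix of standard complex Gaussians of size $n=\lceil\eta d\rceil$. Then

$$\mathbb E\,\mathrm{Tr}(XX^\dagger)^p\le d^{1-p}\sum_\pi n^{\#(\gamma\circ\pi)+\#(\pi)}=d^{1-p}\,\mathbb E\,\mathrm{Tr}(\Gamma\Gamma^\dagger)^p\le d^{2-p}\,\mathbb E\|\Gamma\|^{2p}.$$

Take $p=\lceil\log^2d\rceil$. Gaussian concentration gives $(\mathbb E\|\Gamma\|^{2p})^{1/2p}=(2+o(1))\sqrt n$, and (S3) follows.

**From Gaussian to Haar.** We use Pisier's comparison argument [13]. Write $H=U|H|$, with $U$ Haar and independent of $|H|$. Then $\mathbb E[H\,|\,U]=k_1U$, where $k_1=\mathbb E\,\mathrm{tr}|H|\to8/(3\pi)>0.8$. Condition on the primed pair and take $v_t=\bar u'_t$. Jensen's inequality and (S3) give

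$$\mathbb E\|\langle a_tUb_t\otimes\bar u'_t\rangle\|\le4\sqrt\eta=0.04.\tag{S4}$$

By unitary invariance, $\mathbb E\,|H|\otimes\overline{|H|}=\Omega+k_2(1-\Omega)$. Taking the trace gives $1+k_2(d^2-1)\ge k_1^2d^2$, so $k_2\ge0.6$ for large $d$. It follows that

$$\mathbb E[H\otimes\bar H-\Omega\,|\,U]=k_2\,(U\otimes\bar U-\Omega).$$

Let $H'$ be an independent copy of $H$, and let $H_\pm=(H\pm H')/\sqrt2$. The matrices $H_\pm$ are again independent copies of $H$. We have $\mathbb E\,H'\otimes\bar H'=\Omega$ and

$$H\otimes\bar H-H'\otimes\bar H'=H_+\otimes\bar H_-+H_-\otimes\bar H_+ .$$

The linear map $\mathcal L(M)=\langle(a_t\otimes\bar a_t)M(b_t\otimes\bar b_t)\rangle$ fixes $\Omega$. Use Jensen's inequality, and then (S3) conditionally on $H_-$, to get

$$\mathbb E\|\mathcal L(U\otimes\bar U)-\Omega\|\le\frac2{k_2}\,\mathbb E\|\mathcal L(H_+\otimes\bar H_-)\|\le\frac{6\sqrt\eta}{k_2}\,\mathbb E\|H_-\|\le0.21.\tag{S5}$$

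The norms in (S4) and (S5) are $2$-Lipschitz functions of $U$ in $\|\cdot\|_2$. By concentration on the unitary group [16], they lie within $o(1)$ of their means with high probability. This proves (2).

## III. The threshold for many microstates

We prove Theorem 3. In this section, put

$$a_i=\frac{d\rho_i^{\mathsf T}-1}{\sqrt c},\qquad b_i=\frac{d\rho'_i-1}{\sqrt{c'}},\qquad S=\frac1{\sqrt m}\sum_ia_i\otimes b_i .$$

All the $a_i$ and $b_i$ are exactly traceless. Channels correspond to Choi matrices $J\ge0$ with $(\mathrm{id}\otimes\mathrm{tr})J=1$, through $\Phi(X^{\mathsf T})=\Lambda(X):=(\mathrm{tr}\otimes\mathrm{id})[J(X\otimes1)]$. The conversion conditions are

$$\Lambda(1+\sqrt c\,a_i)=1+\sqrt{c'}\,b_i .\tag{S6}$$

**Passing to free variables.** We use the following theorem [20]. For independent $d\times d$ GUE matrices $X_i$ and $X'_i$, the norm of any fixed polynomial in $X_i\otimes1$ and $1\otimes X'_i$ converges in probability to its norm in the minimal tensor product of two free semicircular systems.

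The theorem transfers to our matrices by the coupling of Ref. [21]. Give each matrix and its GUE partner the same eigenbasis, with the eigenvalues in increasing order. Since $c,c'\le1$, the quantile map from the semicircle law to the Marchenko–Pastur law is continuous. Each of our matrices is then within $o(1)$, in norm, of a fixed continuous function of its partner.

We may therefore compute limiting norms and traces with $(a_i)$ and $(b_i)$ replaced by free families of mean $0$, variance $1$ and norm at most $3$. Below, $O(\cdot)$ refers to $m\to\infty$ in this limiting algebra.

**Two norm bounds.** We use Voiculescu's decomposition [22]. On the free product Hilbert space, let $\Pi_i$ project onto the words that begin with a letter from the $i$th factor. These projections are mutually orthogonal. A centered self-adjoint $z_i$ in the $i$th factor splits as $L_i+L_i^\dagger+N_i$, where

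$$L_i=\Pi_iz_i(1-\Pi_i),\qquad N_i=\Pi_iz_i\Pi_i,\qquad\|L_i\|^2=\mathrm{tr}\,z_i^2 .$$

For arbitrary operators $g_i$, orthogonality gives

$$\Big\|\sum_iz_i\otimes g_i\Big\|\le3\max_i\|z_i\|\,\Big(\sum_i\|g_i\|^2\Big)^{1/2}.\tag{S7}$$

In particular, the averages over $i$ of $a_i$, $b_i$, $a_i^2-1$ and $b_i^2-1$ all have norm $O(m^{-1/2})$.

Now split both $a_i$ and $b_i$, using primes for the parts of $b_i$. The sum $\sum_iL_i\otimes L'_i$ and its adjoint each have norm at most $\sqrt m$. In each of the other seven sums, the terms have mutually orthogonal ranges and mutually orthogonal initial spaces. Those sums therefore have norm $O(1)$, and

$$\|S\|\le2+O(m^{-1/2}).\tag{S8}$$

**Impossibility for $\lambda>4$.** Let $\hat a$ and $\hat b$ be the averages of the $a_i$ and the $b_i$. Subtracting from (S6) its average over $i$ gives $\Lambda(a_i-\hat a)=\sqrt{\lambda/m}\,(b_i-\hat b)$. Multiply by $b_i$, take the trace and sum over $i$. Since $J\ge0$ has normalized trace one,

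$$\sqrt{\lambda/m}\,\sum_i\mathrm{tr}\,b_i(b_i-\hat b)\le\sqrt m\,\|S\|+m\,\|\hat a\|\,\|\hat b\| .$$

As $d\to\infty$, the left side tends to $\sqrt{\lambda/m}\,(m-1)$. The right side tends to at most $2\sqrt m+O(1)$. For $\lambda>4$ and large $m$, the inequality fails with high probability.

**Construction for $\lambda<4$.** Let $\nu$ be the semicircle law on $[-2,2]$. Choose a polynomial $f$ with

$$\inf_{\mathbb R}f>0,\qquad\int f\,d\nu=1,\qquad\int sf(s)\,d\nu=\sqrt\lambda .$$

A mixture of $1$ and a normalized high even power of $2+s$ has these properties. In the limiting algebra, we claim that

$$\begin{aligned}(\mathrm{tr}\otimes\mathrm{id})f(S)&=1+O(m^{-1/2}),\\(\mathrm{id}\otimes\mathrm{tr})f(S)&=1+O(m^{-1/2}),\\\sqrt m\,(\mathrm{tr}\otimes\mathrm{id})\big[f(S)(a_i\otimes1)\big]&=\sqrt\lambda\,b_i+O(m^{-1/2}),\end{aligned}\tag{S9}$$

in norm and uniformly in $i$. To see this, write

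$$(\mathrm{tr}\otimes\mathrm{id})S^k=m^{-k/2}\sum_{i_1,\dots,i_k}\mathrm{tr}(a_{i_1}\cdots a_{i_k})\,b_{i_1}\cdots b_{i_k},$$

and expand the trace in free cumulants [11]. This gives a sum over non-crossing partitions without singletons, with one freely summed index for each block.

A partition that is not a pairing has at most $(k-1)/2$ blocks, so it contributes $O(m^{-1/2})$. In a pairing, we remove adjacent pairs one at a time, using $m^{-1}\sum_jb_j^2=1+O(m^{-1/2})$. Each pairing thus contributes $1+O(m^{-1/2})$, and there are $\int s^k\,d\nu$ pairings. This proves the first line of (S9), and the second follows by symmetry.

With the extra factor $a_i$, the partitions are of $k+1$ points, and the block of the extra point carries the fixed index $i$. After multiplication by $\sqrt m$, each of the $\int s^{k+1}d\nu$ pairings contributes $b_i+O(m^{-1/2})$. The remaining partitions contribute $O(m^{-1/2})$. This proves the third line.

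It remains to correct $f(S)$ so that the constraints hold exactly at finite $d$. Let $\mathcal E_1$ be the orthogonal projection of the first tensor factor onto $\mathrm{span}(1,a_1,\dots,a_m)$. Let $\mathcal E_2$ be the orthogonal projection of the second factor onto the multiples of $1$. These projections commute and preserve Hermiticity.

Let $a_i^\vee\in\mathrm{span}(a_1,\dots,a_m)$ be the dual basis, so that $\mathrm{tr}\,a_i^\vee a_j=\delta_{ij}$. It exists with high probability, because the Gram matrix tends to the identity. Set

$$J_0=1+\sqrt{\lambda/m}\sum_ia_i^\vee\otimes b_i,\qquad J=J_0+(1-\mathcal E_1)(1-\mathcal E_2)f(S).$$

Then $\mathcal E_2J=1$, which is trace preservation, and $\mathcal E_1J=J_0$, which gives (S6). For positivity, consider

$$J-f(S)=\big(J_0-\mathcal E_1f(S)\big)-(1-\mathcal E_1)\,\mathcal E_2f(S).$$

This is a polynomial of fixed degree in the $a_i\otimes1$ and $1\otimes b_i$, with coefficients that converge in probability. Its norm therefore converges to its value in the limiting algebra, which we now bound.

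By (S9), the first bracket equals $1\otimes g_0+m^{-1/2}\sum_ia_i\otimes g_i$, where every $g_i$ has norm $O(m^{-1/2})$. By (S7), the bracket has norm $O(m^{-1/2})$.

Also by (S9), $\mathcal E_2f(S)=(1+g)\otimes1$ with $\|g\|=O(m^{-1/2})$. The second term is then $\big(g-\mathrm{tr}\,g-\sum_i\mathrm{tr}(a_ig)\,a_i\big)\otimes1$. By (S7) and Bessel's inequality, it too has norm $O(m^{-1/2})$.

For large $m$, we conclude that $\|J-f(S)\|<\inf f$ with high probability. Thus $J>0$, and $J$ defines the required channel. ∎
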